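# The Bias of Local Fitting with a Power Basis of Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The known asymptotic bias of local fitting with a power basis, and of local polynomial fitting in particular, refers to a fixed degree $p$. We determine the conditional bias to first order when $p\to\infty$ with $p+1\le N^{1-\alpha}$, where $N$ is the local sample size and $\alpha>0$ is arbitrary. We assume an interior point, a smooth regression function, a smooth basis function with non-zero derivative, a Lipschitz design density, a compactly supported kernel of the usual type, and a bandwidth $h\to0$ with $ph=O(\sqrt N)$. The fixed-degree formula acquires an amplitude and a phase, both given by explicit sums over the design points near the ends of the window.

Suppose in addition that $p$ is odd, $ph\to0$, and the first omitted Taylor term dominates. Then the classical bias formula for the regression estimator holds if and only if $p=o(N^{2/3})$. For $p=o(N^{3/4})$ it must be multiplied by $\exp\{-p^3/(6N^2)\}$. At the order $N^{3/4}$ the correction becomes random, and beyond it either sign of the bias has limiting probability $1/2$.

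## 1 Introduction

For a fixed degree, the conditional bias of local polynomial estimators was derived by Ruppert & Wand (1994) and Fan, Gijbels, Hu & Huang (1996); see also Fan & Gijbels (1996). Einbeck (2001, 2004) extended the theory to the powers of an arbitrary smooth function. Data-driven choices of the degree were studied by Fan & Gijbels (1995) and Hall & Racine (2015).

Least squares with a growing number of basis functions is treated by Cohen, Davenport & Leviatan (2013) and Belloni, Chernozhukov, Chetverikov & Kato (2015). These papers bound the approximation error but do not identify its leading term. They also need the empirical Gram matrix to be close to its expectation. For polynomials and $N$ uniformly distributed points, their conditions keep the degree below $\sqrt N$.

We recall the setting of Einbeck (2001). Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $m(x)=E(Y|X=x)$ and design density $f$. Write $\mathbb X=(X_1,\dots,X_n)$. Given a basis function $\Phi$ with derivative $\phi$, a kernel $K$ and a bandwidth $h$, let $\hat\gamma_0,\dots,\hat\gamma_p$ minimize

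$$\sum_{i=1}^n\Big\{Y_i-\sum_{j=0}^p\gamma_j(\Phi(X_i)-\Phi(x))^j\Big\}^2K\Big(\frac{X_i-x}{h}\Big).\tag{1}$$

Then $\hat\gamma_j$ estimates $\gamma_j(x)=(m\circ\Phi^{-1})^{(j)}(\Phi(x))/j!$. In particular $\hat m(x)=\hat\gamma_0$ and $\hat m'(x)=\phi(x)\hat\gamma_1$.

Put $\mu_j=\int u^jK(u)du$, $\mathbf S=(\mu_{j+l})_{0\le j,l\le p}$ and $\mathbf c_p=(\mu_{p+1},\dots,\mu_{2p+1})^T$. For fixed $p$, with $h\to0$ and $nh\to\infty$, Theorem 2 of Einbeck (2001) gives $\operatorname{bias}(\hat\gamma_\nu|\mathbb X)=\mathcal B_\nu+o_P(h^{p+1-\nu})$, where

$$\mathcal B_\nu=(h\phi(x))^{p+1-\nu}\,\gamma_{p+1}(x)\,e_{\nu+1}^T\mathbf S^{-1}\mathbf c_p .\tag{2}$$

How fast may $p$ grow before (2) fails, and what replaces it? We answer both questions for degrees up to $N^{1-\alpha}$, where $N=2nhf(x)$, under the assumptions of Section 3. To our knowledge the answers are new even for $\Phi(y)=y$ and a uniform design. The variance is not studied here.

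The main step is an asymptotic formula for polynomials that are orthogonal on random nodes. The closest earlier work concerns regular nodes. Rakhmanov (1996) and Dragnev & Saff (1997) described the zero distribution through a constrained equilibrium problem. Baik, Kriecherbauer, McLaughlin & Miller (2007) obtained strong asymptotics when the nodes are quantiles of an analytic density and the degree is proportional to their number. For equidistant nodes, the threshold $N^{2/3}$ can be read off a classical recurrence (Section 4), and the point $b$ used below appears in Rakhmanov (1996, 2007). Independent nodes are too irregular for these strong asymptotics, and their fluctuations enter the leading term.

Section 2 gives a finite-sample expression for the bias, and Section 3 contains the asymptotic results. In Section 4 we check them against an exactly solvable design. Open questions are collected in Section 5, and the proofs are in the Appendix.

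## 2 An exact bias formula for the power basis

Write $k=p+1$. Suppose that $K$ is positive on $(-1,1)$ and zero elsewhere, and that $\phi\ne0$ on the window $[x-h,x+h]$. With

$$\Delta=\frac{\Phi(x+h)-\Phi(x-h)}2,\qquad t(y)=\frac1\Delta\Big\{\Phi(y)-\frac{\Phi(x+h)+\Phi(x-h)}2\Big\},$$

the function $t(\cdot)$ maps the window increasingly onto $[-1,1]$. Put $t_0=t(x)$. For the linear basis, $\Delta=h$ and $t_0=0$.

**Definition 1.** *The points $T_i=t(X_i)$ with $|X_i-x|<h$ are called nodes. We denote by $\pi_0,\pi_1,\dots$ the monic orthogonal polynomials, and by $\|\cdot\|$ the $L^2$ norm, of the measure*

$$\hat\mu=\frac2N\sum_iK\Big(\frac{X_i-x}h\Big)\delta_{T_i}.$$

The next identity follows from the Christoffel–Darboux formula.

**Theorem 1.** *Let $0\le\nu\le p$, let $m$ and $\Phi$ have $k+\nu+1$ continuous derivatives on the window, and let there be at least $k+1$ distinct nodes. Then there are points $y_j,y_j'$ in the window such that*

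$$\operatorname{bias}(\hat\gamma_\nu|\mathbb X)=\sum_{j=0}^\nu\frac{\Delta^{k-\nu+j}}{(\nu-j)!}\Big\{-\pi_k^{(\nu-j)}(t_0)\,\gamma_{k+j}(y_j)+\Delta\frac{\|\pi_k\|^2}{\|\pi_{k-1}\|^2}\,\pi_{k-1}^{(\nu-j)}(t_0)\,\gamma_{k+j+1}(y_j')\Big\}.\tag{3}$$

It therefore suffices to understand $\pi_k$ near the centre of the window. No approximation of the Gram matrix is required.

## 3 Asymptotics

The point $x$ and the order $\nu$ are fixed, while $h$ and $p$ depend on $n$. We assume:

* **(A1)** $K(u)=(1-u^2)^aK_0(u)$ on $(-1,1)$ and $K=0$ elsewhere. Here $a\ge0$, and $K_0$ is even, positive and continuously differentiable on $[-1,1]$.
* **(A2)** Near $x$, the density $f$ is Lipschitz continuous and $m,\Phi$ are infinitely differentiable. Moreover $f(x)>0$ and $\phi(x)\ne0$.
* **(A3)** $h\to0$, $p\to\infty$, $k\le N^{1-\alpha}$ for some $\alpha>0$, and $ph=O(\sqrt N)$.

The uniform, Epanechnikov, biweight, triweight, tricube and cosine kernels satisfy (A1). The last condition in (A3) is automatic if $nh^3$ is bounded.

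Define

$$C_K=\sqrt2\,\exp\Big\{\frac1{2\pi}\int_0^\pi\log\frac{K(\cos\theta)}{K(0)}\,d\theta\Big\},\qquad b=\sqrt{1-k^2/N^2}.$$

If $K_0$ is constant, then $C_K=2^{1/2-a}$. The design enters through the log-amplitude

$$A=k\log b+\sum_{|T_i|>b}\operatorname{arcosh}\frac{|T_i|}b\tag{4}$$

and the phase, defined for $|t|<b$ by

$$\Omega(t)=k\arccos\frac tb+2\sum_{T_i>b}\arctan q_i-2\sum_{T_i<-b}\arctan\frac1{q_i},\qquad q_i=\sqrt{\frac{(T_i-b)(b+t)}{(T_i+b)(b-t)}}.\tag{5}$$

The higher Taylor terms are measured by

$$\Gamma=\sup_{|y-x|\le h}\Big\{|\gamma_k(y)-\gamma_k(x)|+\sum_{j=1}^{\nu+1}h^j|\gamma_{k+j}(y)|\Big\}.$$

**Theorem 2.** *Under (A1)–(A3), the minimizer of (1) is unique with probability tending to one, and*

$$\operatorname{bias}(\hat\gamma_\nu|\mathbb X)=-\frac{C_K\,k^\nu\Delta^{k-\nu}}{\nu!\,2^k}\;e^{A}\,\Big\{\gamma_k(x)\Big[\cos\Big(\Omega(t_0)-\frac{\nu\pi}2\Big)+o_P(1)\Big]+O_P(1)\,\Gamma\Big\}.\tag{6}$$

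*The terms $o_P(1)$ and $O_P(1)$ are uniform in $m$.*

To compare (6) with (2), put

$$\Theta=\sum_{|T_i|>b}\operatorname{sgn}(T_i)\arccos\frac b{|T_i|},\qquad \bar A=\frac12\int_0^k\log\Big(1-\frac{y^2}{N^2}\Big)dy,\qquad s_n=\frac{k^2}{2N^{3/2}}.$$

**Corollary.** *Assume (A1)–(A3), $ph\to0$, $\gamma_k(x)\neq0$ and $\Gamma=o(|\gamma_k(x)|)$. Let $p-\nu$ be odd, and let $Z_1,Z_2$ be independent standard normal variables. Then*

$$D:=\frac{\operatorname{bias}(\hat\gamma_\nu|\mathbb X)}{\mathcal B_\nu}=e^A\{\cos\Theta+o_P(1)\},\tag{7}$$

*and the following statements hold.*

1. *$D\to1$ in probability if and only if $p=o(N^{2/3})$.*
2. *If $p=o(N^{3/4})$, then $D=\exp\{-p^3/(6N^2)\}\,(1+o_P(1))$.*
3. *If $s_n\to s\in(0,\infty)$, then $D\exp\{p^3/(6N^2)\}\to e^{sZ_1}\cos(sZ_2)$ in distribution.*
4. *If $p/N^{3/4}\to\infty$, then $(\log|D|-\bar A)/s_n\to Z_1$ in distribution, and $P(D>0)$ and $P(D<0)$ both tend to $1/2$.*

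The condition on $\Gamma$ plays the role that continuity of $m^{(p+1)}$ plays for fixed $p$. When $ph\to0$ it holds, for instance, for $m=e^\Phi$ and for $m=1/(c_0-\Phi)$ with $c_0\ne\Phi(x)$. With $h=n^{-1/2}$, every degree allowed by (A3) satisfies $ph\to0$, so all the regimes occur.

**Remark: Even values of $p-\nu$**

For even $p-\nu$ the term (2) vanishes. Under the other assumptions of the Corollary, the cosine in (6) then equals $\pm\sin\Theta+o_P(1)$. By Appendix C, this tends to zero in probability if and only if $p=o(N^{3/4})$. The familiar cancellation is thus lost at the order $N^{3/4}$.

## 4 Example

The proof of Theorem 2 uses only the properties (9) and (10) of the nodes, so it also applies to fixed designs. Take the linear basis, the uniform kernel and the nodes $T_i=(2i-1-N)/N$, $i=1,\dots,N$. The $\pi_j$ are then the discrete Chebyshev polynomials, which satisfy

$$\pi_{j+1}(t)=t\,\pi_j(t)-\frac{j^2}{4j^2-1}\Big(1-\frac{j^2}{N^2}\Big)\pi_{j-1}(t)$$

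(Gautschi, 2004). For $m(y)=y^k$ with $k$ even and $\nu=0$, this gives exactly

$$D=\prod_{j<k,\ j\text{ odd}}(1-j^2/N^2).\tag{8}$$

By the midpoint rule, $\log D=\bar A+o(1)$. For these nodes $\Theta=0$, and (4) is a Riemann sum equal to $\bar A+O(k/N)$. Hence (8) agrees with (7).

For a random design, $A$ and $\Theta$ fluctuate around these values with asymptotic standard deviation $s_n$. Table 1 shows the size of the two effects.

| $k$ | 100 | 500 | 1000 | 2000 |
|---|---|---|---|---|
| $e^{\bar A}$ | 0.998 | 0.812 | 0.188 | $1.4\cdot10^{-6}$ |
| $s_n$ | 0.005 | 0.125 | 0.5 | 2 |

Table 1: Values of the formulas for $e^{\bar A}$ and $s_n$ at $N=10^4$.

## 5 Outlook

Theorem 2 describes the systematic error of the fit, which is the whole error for noise-free data. For noisy data and very smooth $m$, this error can be far below the standard deviation, so the result is not a recommendation to use high degrees.

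We have not treated degrees proportional to $N$, kernels with unbounded support, boundary points or zeros of $\phi$. For even $p-\nu$ and $p=o(N^{3/4})$, formula (6) shows that the leading term cancels when $ph\to0$, but it does not identify the next one.

## Appendix

## A Proof of Theorem 1

Define $\tilde m$ by $\tilde m(t(y))=m(y)$, so that $\tilde m^{(j)}(t(y))/j!=\Delta^j\gamma_j(y)$. Let $\Pi$ be the projection in $L^2(\hat\mu)$ onto the polynomials of degree at most $p$. Then

$$\operatorname{bias}(\hat\gamma_\nu|\mathbb X)=\Delta^{-\nu}(\Pi\tilde m-\tilde m)^{(\nu)}(t_0)/\nu!.$$

The projection reproduces constants and has the kernel

$$\frac{\pi_k(s)\pi_{k-1}(t)-\pi_{k-1}(s)\pi_k(t)}{\|\pi_{k-1}\|^2\,(s-t)}.$$

Writing divided differences with square brackets, we obtain

$$\Pi\tilde m-\tilde m=-\pi_kI_{k-1}+\frac{\|\pi_k\|^2}{\|\pi_{k-1}\|^2}\pi_{k-1}I_k,\qquad I_l(t)=\|\pi_l\|^{-2}\int\pi_l(s)\,\tilde m[t,s]\,d\hat\mu(s).$$

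Here $I_l(t)$ is the leading coefficient of the least squares polynomial of degree $l$ for $s\mapsto\tilde m[t,s]$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the numbers $\tilde m[t,T_{i_0},\dots,T_{i_l}]$. The weights are proportional to the product of the masses of these nodes and their squared Vandermonde determinant, so they do not depend on $t$.

Thus $I_l^{(j)}(t_0)/j!$ is a convex combination of divided differences of order $l+j+1$. By the mean value and intermediate value theorems, it equals $\Delta^{l+j+1}\gamma_{l+j+1}(y)$ for some $y$ in the window. Leibniz' rule gives (3). ∎

## B Proof of Theorem 2

### I. Preliminaries

Put $L=\log N$ and $c=k/N$, and assume without loss of generality that $\alpha\le1/2$. Constants $C$ do not depend on $n$, and $\asymp$ means equality up to such constants. All statements are for large $n$.

Define $u(\cdot)$ by $t(x+hu(s))=s$. Then $u(\pm1)=\pm1$, $u'=1+O(h)$, $u''=O(h)$ and $t_0=O(h)$. The counting measure $\lambda$ of the nodes has expectation $\frac N2\rho(s)ds$, where $\rho=f(x+hu)u'/f(x)$. Both $\rho-1$ and the Lipschitz constant of $\rho$ are $O(h)$. With probability tending to one,

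$$\Big|\lambda(I)-\frac N2\int_I\rho\Big|\le C\big(\sqrt{NL|I|}+L\big)\quad\text{for all intervals }I\subset[-1,1],\tag{9}$$

$$\text{the nodes are at distance at least }N^{-3}\text{ from each other and from }\pm1.\tag{10}$$

For (9), apply Bernstein's exponential inequality to the $O(N^2)$ intervals with endpoints on a grid of mesh about $1/N$. For (10), the expected number of violations is $O(1/N)$.

From now on we fix an arbitrary sequence of node sets satisfying (9) and (10), and argue deterministically. By (9), every subinterval of $[-1,1]$ of length $CL/N$ contains a node, and at most $C(Nc^2+L)$ nodes lie outside $[-b,b]$. We shall prove the following.

**Proposition.** *We have $\|\pi_k\|\asymp2^{-k}e^A$, and $|\pi_k|\le C\|\pi_k\|$ on $[-\frac12,\frac12]$. For each fixed $\nu$ and every real sequence $t\to0$,*

$$\pi_k^{(\nu)}(t)=C_K2^{-k}e^Ak^\nu\{\cos(\Omega(t)-\nu\pi/2)+o(1)\}.\tag{11}$$

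We use three classical inequalities (Borwein & Erdélyi, 1995). If a polynomial $q$ of degree at most $k$ is bounded by one on $[-r,r]$, then:

* $|q^{(j)}|\le(k^2/r)^j/j!$ on $[-r,r]$ (Markov);
* $|q'(s)|\le k/\sqrt{r^2-s^2}$ for $|s|<r$ (Bernstein);
* $|q(z)|\le e^{Ck|\operatorname{Im}z|}$ for $|\operatorname{Re}z|\le r_0<r$, with $C=C(r_0,r)$ (Bernstein–Walsh).

For potential theory we refer to Ransford (1995). Riesz measures are normalized so that $\log|z|$ has unit mass at $0$.

*An auxiliary measure.* Let $w(t)=(1-t^2)^aK_1(t)$, where $K_1$ is a fixed even polynomial that is positive on $[-1,1]$. Put

$$\mu=\frac2N\sum_i\frac{w(T_i)}{\rho(T_i)}\,\delta_{T_i}.$$

Let $P=P_k=\ell t^k+\dots$, with $\ell>0$, be its orthonormal polynomial of degree $k$. The zeros $x_j$ of $P$ are simple and lie in $(-1,1)$, with a node strictly between any two of them (Szegő, 1975, Sections 3.3 and 3.41). By (10), $|P(T_i)|\le N^C$ for all $i$.

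Let $q$ be the polynomial of degree less than $k$ with $q(x_j)=\operatorname{sgn}P'(x_j)$. Comparing leading coefficients and using Gauss quadrature, we get

$$\sum_j|P'(x_j)|^{-1}=\int t\,qP\,d\mu\le\Big(\int q^2d\mu\Big)^{1/2}=\mu(\mathbb R)^{1/2}\le C.$$

Now $1/P(t)=\sum_j\{P'(x_j)(t-x_j)\}^{-1}$. Boole's (1857) identity says that $\{t:|\sum a_j/(t-x_j)|>y\}$ has Lebesgue measure $2\sum a_j/y$ if all $a_j>0$. Treating the positive and negative coefficients separately, we find

$$|P(t)|\ge C^{-1}\min_j|t-x_j|,\qquad \operatorname{Leb}\{|P|<e^{-y}\}\le Ce^{-y}.\tag{12}$$

*The comparison function.* Off $[-b,b]$ put

$$\psi(z)=\frac{z+\sqrt{z^2-b^2}}b,\qquad\zeta(z)=\frac{\psi(z)-1}{\psi(z)+1}=\sqrt{\frac{z-b}{z+b}},$$

with $|\psi|>1$ and $\operatorname{Re}\zeta>0$. For real $t$ with $b<|t|\le1$, the Green function of the complement of $[-b,b]$ and the density of harmonic measure are

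$$g(z,t)=\log\Big|\frac{\zeta(z)+\zeta(t)}{\zeta(z)-\zeta(t)}\Big|=\log\Big|\frac{\psi(z)\psi(t)-1}{\psi(z)-\psi(t)}\Big|,\qquad\omega(t,s)=\frac{\sqrt{t^2-b^2}}{\pi|t-s|\sqrt{b^2-s^2}}.$$

Since $|\psi(z)-\psi(t)|\ge|z-t|$, we have $0\le g(z,t)\le\log(C/|z-t|)$ for $|z|\le2$. Define

$$E(z)=\psi(z)^k\prod_{|T_i|>b}\operatorname{sgn}(T_i)\frac{\zeta(z)-\zeta(T_i)}{\zeta(z)+\zeta(T_i)},\qquad U=\log|E|=k\log|\psi|-\sum_{|T_i|>b}g(\cdot,T_i).$$

Such products are used for fixed measures with mass points outside an interval; see Peherstorfer & Yuditskii (2001). Direct evaluation gives

$$\lim_{z\to\infty}E(z)/z^k=2^ke^{-A},\qquad E(t+i0)=e^{i\Omega(t)}\quad(|t|<b).\tag{13}$$

### II. The size of $P$ on $[-1,1]$

Put $v=\log|P|-U$ and $d=d(s)=\big||s|-b\big|$. Let $\mathcal N$ be the set of points within $N^{-4}$ of a node, of a zero of $P$, or of $\pm b$.

**Lemma 1.** *For $s\in[-1,1]\setminus\mathcal N$ we have $|v(s)|\le CL^{11}(1+c/\sqrt{d(s)})$.*

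*Proof of the lower bound.* On $[-b,b]$ we have $U=0$, so $v(s)\ge-CL$ by (12). For $|s|>b$, the Poisson–Jensen formula reads

$$\log|P(s)|=k\log|\psi(s)|-\sum_{|x_j|>b}g(s,x_j)+\int_{-b}^b\log|P(t)|\,\omega(s,t)\,dt .$$

By (12), the harmonic measure of $\{|P|<e^{-y}\}$ is at most $\min(1,CN^4e^{-y/2})$. Hence the integral is at least $-CL$.

The function $g(s,\cdot)$ is monotone on each of the three intervals of $\{b<|t|\le1\}\setminus\{s\}$. On each interval, move in the direction in which it increases. Every zero except the last is followed by a node before the next zero. Therefore $\sum g(s,x_j)\le\sum g(s,T_i)+CL$, and $v(s)\ge-CL$.

*Proof of the upper bound when $Nc^2\le L^{10}$.* In this case $|U|\le CL^{11}$ on $[-1,1]\setminus\mathcal N$, and a crude estimate in the spirit of Coppersmith & Rivlin (1992) suffices. Let $s^*$ maximize $|P|$ on $[-1,1]$. Put $\eta_0=CL/N$ and $j=\lceil4e^2k^2\eta_0\rceil=O(L^{11})$.

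There are $j$ nodes within $2j\eta_0$ of $s^*$ with mutual distances at least $\eta_0$. Interpolate $P$ at these nodes. The absolute values of the Lagrange polynomials at $s^*$ sum to at most $(4e)^j$. By Markov's inequality, the remainder is at most $(2e^2k^2\eta_0/j)^j|P(s^*)|\le|P(s^*)|/2$. Thus $\log|P(s^*)|\le CL^{11}$.

*Proof of the upper bound when $Nc^2>L^{10}$.* Put

$$d_0=L^5c/\sqrt N\le c^2,\qquad W(s)=1+\frac c{\sqrt{d(s)+d_0}},\qquad W_0=\max W\asymp\frac c{\sqrt{d_0}}.$$

By (A3), $h\le C(Nc^2)^{-1/2}$. Consequently

$$N/W_0\asymp L^5\sqrt{N/d_0},\qquad hL^2W_0\le C.\tag{14}$$

Call $s\in[-1,1]$ *admissible* if its distance from the nodes is at least $N^{-8}$. We construct a function $U^*=U+V_1+V_2$ with three properties:

* (a) $U^*(z)-\sum_i\log|z-T_i|$ is superharmonic in $\mathbb C$, and $U^*(z)=k\log|z|+O(1)$ as $z\to\infty$.
* (b) $0\le U^*(s)\le U(s)+CL^9W(s)$ for admissible $s$.
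* (c) The oscillation of $U^*$ on each circle $|z-T_i|=N^{-8}$ is at most $CL$.

*Step 1: The function $U$.* Let $\xi=\lambda-\frac N2ds$ on $[-1,1]$. By (9),

$$|\xi(I)|\le C\big(\sqrt{NL|I|}+L+Nh|I|\big).\tag{15}$$

For intervals outside $[-b,b]$ we have $|I|\le c^2$, and the last term is absorbed by the first.

Let $\psi_y$ be $\psi$ with $b$ replaced by $\sqrt{1-y^2/N^2}$, and put $U_0=\int_0^k\log|\psi_y|\,dy$. This is Rakhmanov's constrained equilibrium potential, written as a mixture of arcsine potentials as in Kuijlaars & Van Assche (1999). Integrating the arcsine densities shows that its Riesz measure has density $N/2$ on $b<|s|<1$, and density

$$\frac N2-\frac N\pi\arctan\frac{\sqrt{b^2-s^2}}c\qquad\text{on }[-b,b].$$

Since $U_0$ vanishes on $[-b,b]$, it equals $k\log|\psi|-\frac N2\int_{b<|t|<1}g(\cdot,t)dt$. Hence

$$U=U_0-\int_{|t|>b}g(\cdot,t)\,d\xi(t).\tag{16}$$

Let $s>b$ be admissible; the case $s<-b$ is symmetric. In the definition of $U_0(s)$, the integrand is at least $\sqrt d/C$ whenever $k-y\le Nd/(Cc)$. Thus $U_0(s)\ge Nd^{3/2}/(Cc)$.

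The level set $\{t:g(s,t)>y\}$ is given by $\tanh(y/2)<\zeta(t)/\zeta(s)<\coth(y/2)$. It consists of at most two intervals, each of length at most $Cd/y^2$. For $y>9L$ it has length at most $Ce^{-y}$ and contains no node. Integrating (15) over $1/N\le y\le 9L$, and using the trivial bound $CN$ for $y<1/N$, we obtain

$$U(s)\ge Nd^{3/2}/(Cc)-CL^2(1+\sqrt{Nd}).$$

If $d\ge d_0$, the first term is at least $L^5\sqrt{Nd}/C$. If $d\le d_0$, then $\sqrt{Nd}\le CL^5W(s)$. As $U=0$ on $[-b,b]$, we conclude that

$$U(s)\ge-CL^7W(s)\quad\text{for all admissible }s.\tag{17}$$

Next let $|s|<b$. The set $\{b<|t|\le1:\sqrt{t^2-b^2}/|t-s|>y\}$ consists of at most four intervals, all within $C/y^2$ of $\pm b$. Its $\xi$-measure is at least $-C\min\{\sqrt{NL}/(1+y)+L,\ N/y^2\}$. Integration over $y$ gives $\int\omega(t,s)d\xi(t)\ge-CL^2\sqrt{N/d}$.

By (16), the Riesz measure of $U$ therefore consists of unit masses at the nodes outside $[-b,b]$ and a density on $[-b,b]$ that is at most

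$$\frac N2-\frac NC\min\Big(1,\frac{\sqrt d}c\Big)+CL^2\sqrt{\frac Nd}.\tag{18}$$

*Step 2: The function $V_1$.* Partition $[-b,b]$ into cells whose length is $\asymp L^5W^2/N$ at each of their points. This is possible because these lengths are at most $CL^{-5}d_0$, a scale on which $W$ is nearly constant. By (14) and (15), $|\xi(I)|\le CL^3W$ for every subinterval $I$ of a cell.

Let $\bar\xi$ spread the $\xi$-mass of each cell uniformly over that cell. Its density is bounded in modulus by

$$CN/(L^2W).\tag{19}$$

The distribution function $\Xi$ of $\xi-\bar\xi$ on $[-b,b]$ satisfies $|\Xi|\le CL^3W$, and the total mass is zero. Define

$$V_1(z)=\int_{[-b,b]}\log|z-t|\,d(\xi-\bar\xi)(t).$$

For admissible $s$ and $z=s+iN^{-8}$, (10) gives $V_1(s)=V_1(z)+O(1)$. Integrating by parts,

$$|V_1(s)|\le C+CL^3\int_{-b}^b\frac{W(t)}{|z-t|}\,dt\le CL^4W(s).\tag{20}$$

For the last inequality, split the integral at $|t-s|=(d(s)+d_0)/2$. In the inner part $W(t)\asymp W(s)$. In the outer part $|t-s|\ge(d(s)+d(t)+2d_0)/5$.

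*Step 3: The function $V_2$.* Put

$$J(\zeta)=\int_{\sqrt{d_0}}^1\operatorname{Re}\frac1{r+\zeta}\,\frac{dr}r,\qquad V_2(z)=L^8\{1+cJ(\zeta(z))+cJ(\zeta(-z))\}.$$

This function is continuous on the Riemann sphere and harmonic off $[-b,b]$. For $0\le s\le1$, the number $\zeta(s)$ is non-negative or purely imaginary, $|\zeta(s)|\asymp\sqrt d$, and $\zeta(-z)=1/\zeta(z)$. Evaluating the integrals gives

$$L^8W/C\le V_2\le CL^9W\quad\text{on }[-1,1].\tag{21}$$

The Riesz density of $J\circ\zeta$ at $s\in(-b,b)$ is $\pi^{-1}$ times its upward normal derivative. With $\tau=\sqrt{(b-s)/(b+s)}$, it equals

$$\frac{b\,\tau}{\pi(b^2-s^2)}\int_{\sqrt{d_0}}^1\frac{\tau^2-r^2}{(\tau^2+r^2)^2}\,\frac{dr}r .$$

The integral is always at most $CL/\tau^2$, and it is at most $-1/(Cd_0)$ if $\tau^2\le d_0/4$. The factor in front is $\asymp d^{-1/2}$ for $s\ge0$ and $\asymp\tau^2d^{-1/2}$ for $s\le0$. Hence the Riesz density of $V_2$ is at most

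$$-C^{-1}L^3\sqrt{N/d}\quad\text{if }d\le d_0/4,\qquad CL^4\sqrt{N/d_0}\quad\text{if }d>d_0/4.\tag{22}$$

*Step 4: Verification of (a)–(c).* Adding $V_1$ to $U$ replaces the term $N/2$ in (18) by $\lambda-\bar\xi$. So the Riesz measure of $U^*$ is $\lambda$ plus a density on $[-b,b]$. We bound this density by means of (14), (18), (19) and (22). For $d>d_0/4$ it is at most

$$\frac NW\Big(-\frac1C+\frac C{L^3}+\frac C{L^2}+\frac CL\Big)<0.$$

For $d\le d_0/4$, with $r=\sqrt{d/d_0}$, it is at most

$$\frac N{W_0}\Big(-\frac rC+\frac C{L^3r}+\frac C{L^2}-\frac1{CL^2r}\Big)<0,$$

because $r+1/(L^2r)\ge2/L$. As $V_1$ and $V_2$ are bounded at infinity, (a) follows. Property (b) follows from (17), (20) and (21).

For (c), it suffices by symmetry to consider the upper half of the circle. The terms of $U^*$ that belong to its centre are $O(L)$. On the half circle $\psi$ varies by $O(N^{-4})$, and all other nodes are at distance at least $N^{-3}/2$. So each of these $O(N)$ nodes contributes $O(1/N)$ to the oscillation. The term $k\log|\psi|$ and the absolutely continuous part of $V_1$, whose density is $O(N)$, contribute $O(1)$. So does $V_2$, which is Lipschitz in $\psi$ with constant $CL^8/d_0\le CL^8N$.

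*Step 5: The maximum principle.* Call a node *free* if $P$ has no zero within $N^{-5}$ of it. Free nodes exist, since there are more than $k$ nodes. For each node that is not free, move one such zero onto it, and call the resulting polynomial $\tilde P$. Then $|\tilde P|\asymp|P|$ at all points at distance at least $N^{-4}$ from the non-free nodes.

On the circle of radius $N^{-8}$ around a free node $T$ we have $|P|\le2|P(T)|\le N^C$. By (b) and (c), $U^*\ge-CL$ there. By (a), the function $\log|\tilde P|-U^*$ is subharmonic away from the free nodes and bounded at infinity. It is therefore at most $CL$ everywhere outside these circles. With (b), this gives $v\le CL^9W$ on $[-1,1]\setminus\mathcal N$. ∎

Put $M(r)=1+\max_{|s|\le r}|P(s)|$.

**Lemma 2.** *The functions $\theta\mapsto v(\cos\theta)$ are uniformly integrable on $[0,\pi]$, and $M(r)\le N^C$ for each fixed $r<1$.*

*Proof.* A free node gives $\ell N^{-5k}\le N^C$, and the normalization of $P$ gives $\ell\ge2^{-k}/C$. Writing $v$ as a sum of logarithms, we get $\|v\|_{L^6(d\theta)}\le CNL$. The set $\mathcal N$ has Lebesgue measure $O(N^{-3})$ and hence $\theta$-measure $O(N^{-3/2})$. By Hölder's inequality, $\int_{\mathcal N}|v|d\theta\to0$.

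Let $\mathcal Z=\{1-|s|\le2N^{-2\alpha}\}$. By Lemma 1,

$$\int_{\mathcal Z\setminus\mathcal N}|v|\,d\theta\le CL^{11}(N^{-\alpha}+cL)\to0.$$

Off $\mathcal Z\cup\mathcal N$ we have $v=\log|P|\le CL^{11}$. For $y>0$, the set $\{|P|>e^y\}\cap[-1,1]$ consists of at most $k+1$ intervals. Since $\int P^2d\mu=1$, it contains at most $Ne^{-y}$ nodes with $w\ge e^{-y}$. By (9), at most $C(Ne^{-y/(1+a)}+L)$ nodes have $w<e^{-y}$, and every interval satisfies $|I|\le C(\lambda(I)+L)/N$. So this set has measure at most $C(e^{-y/(1+a)}+LN^{-\alpha})$.

Together with (12), this bounds $\int|v|^3ds$ over the complement of $\mathcal Z\cup\mathcal N$. Since $(1-s^2)^{-1/2}\in L^{3/2}$, uniform integrability follows.

For the second claim let $r\ge1/2$. By Markov's inequality, $|P|$ exceeds half its maximum over $[-r,r]$ on a subinterval of length $1/(Ck^2)$. Such an interval is not contained in $\mathcal N$, so $\log M(r)\le CL^{11}$. The bound at the nodes and Bernstein's inequality give

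$$M(r)\le N^C+CLN^{-\alpha}(r'-r)^{-1}M(r')\qquad(r<r'<1).$$

Apply this $\lceil L^{12}\rceil$ times with $r'-r=L^{-13}$. The factor in front of $M(r')$ is then at most $1/2$, and the claim follows. ∎

### III. Boundedness of $P$ in the interior

As in the Riemann–Hilbert approach of Fokas, Its & Kitaev (1992), we use the Cauchy transform of $P$. Perturbations of the measure were studied in that framework by Ding & Trogdon (2024). Put

$$Q(z)=\int\frac{P(t)}{z-t}\,d\mu(t),\qquad G(z)=\int\frac{P(t)^2}{z-t}\,d\mu(t).$$

By orthogonality $PQ=G$. Both $|Q|$ and $|G|$ are at most $C/|\operatorname{Im}z|$.

Fix $0<r<r_1<r_2<r'<1$. Put $M=M(r')$ and $\eta=N^{\alpha-1}\le1/k$. Let $\mathcal R$ be the rectangle $|\operatorname{Re}z|<r_1$, $|\operatorname{Im}z|<1$, and let $\mathcal S$ be its part with $|\operatorname{Im}z|\le\eta$. Define $\tilde Q$ like $Q$, but with $\mu$ replaced by $w(t)dt$ on $[-r_2,r_2]$.

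Within distance $\eta$ of $[-r_2,r_2]$ we have $|P|\le CM$ and $|P'|\le CM/\eta$. It follows that

$$|\tilde Q|\le CML\ \text{ in }\mathcal S\setminus\mathbb R,\qquad|Q-\tilde Q|\le CML^{3/2}N^{-\alpha/2}\ \text{ on the long sides of }\mathcal S.\tag{23}$$

For the first bound, subtract $(Pw)(\operatorname{Re}z)$ from the numerator where $|t-\operatorname{Re}z|\le\eta$. For the second, cut $[-r_2,r_2]$ into cells of length $\asymp\eta$. By (9), the measure $\frac2N\lambda-\rho\,dt$ has mass $O(\sqrt{L\eta/N})$ on each subinterval of a cell. The supremum and the variation of $Pw/\{\rho\,(z-t)\}$ on a cell are at most $CM/\operatorname{dist}(z,\text{cell})$, and these bounds sum to $O(ML/\eta)$.

The weight $w$ is analytic for $|\operatorname{Re}z|<1$. Let $Q_+$ equal $Q$ in the upper half-plane and $Q-2\pi iwP$ in the lower one, and put $Q_-=Q_++2\pi iwP$. Define $\tilde Q_\pm$ from $\tilde Q$ in the same way. By Plemelj's formula, $\tilde Q_\pm$ are analytic across $(-r_2,r_2)$, and on this interval

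$$\tilde Q_-=\overline{\tilde Q_+},\qquad\operatorname{Im}\tilde Q_+=-\pi wP.\tag{24}$$

**Lemma 3.** *Let $F$ be analytic near $\overline{\mathcal R}\setminus\mathbb R$, with $|F|\le C|\operatorname{Im}z|^{-2}$ on this set. Let $\tilde F$ be analytic near $\overline{\mathcal S}$. Suppose that $|\tilde F|\le\epsilon/\eta$ on $\mathcal S$ and $|F-\tilde F|\le\epsilon$ on its long sides. Then there is an analytic function $H$ on $\mathcal R$, locally bounded uniformly in $n$ and $\epsilon$, such that*

* *$\tilde F=H+O(\epsilon L)$ on compact subsets of $(-r_1,r_1)$;*
* *$F=H+O(\epsilon)$ on compact subsets of $\mathcal R\setminus\mathbb R$.*

*Proof.* Put

$$H(z)=\frac{(z^2-r_1^2)^{-2}}{2\pi i}\int_{\partial\mathcal R\cap\{|\operatorname{Im}z'|\ge\eta\}}\frac{(z'^2-r_1^2)^2F(z')}{z'-z}\,dz'.$$

The numerator of the integrand is bounded, so $H$ is locally bounded. Add Cauchy's formulas for $(z^2-r_1^2)^2F$ on the two components of $\mathcal R\setminus\mathcal S$ and for $(z^2-r_1^2)^2\tilde F$ on $\mathcal S$. Apart from $H$, there remain the integrals of $\tilde F$ over the short sides of $\mathcal S$ and of $F-\tilde F$ over its long sides. These have the stated sizes. ∎

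Apply Lemma 3 to $F=Q_+Q_-$ and $\tilde F=\tilde Q_+\tilde Q_-$. In the two half-planes $F=Q^2\pm2\pi iwG$, which gives the required bound independently of $M$. By (23) we may take $\epsilon=M^2N^{-\alpha/3}$. By (24), $\tilde F\ge\pi^2w^2P^2$ on the real axis. Hence

$$M(r)^2\le C+N^{-\alpha/4}M(r')^2 .$$

Starting from Lemma 2, a fixed number of iterations gives

$$M(r)\le C\quad\text{for each fixed }r<1.\tag{25}$$

### IV. Asymptotics of $P$

The function $R=P/E$ is analytic and zero-free off $[-1,1]$, and it is positive at infinity. The boundary values $v$ of $\log|R|$ are continuous apart from finitely many logarithmic singularities. The Schwarz–Poisson formula therefore gives

$$\log R(z)=\frac1\pi\int_0^\pi\frac{\sqrt{z^2-1}}{z-\cos\theta}\,v(\cos\theta)\,d\theta .\tag{26}$$

The real part of the kernel, including the factor $1/\pi$, is a probability density. For $z\in\mathcal R$ it is at most $C/|\operatorname{Im}z|$, and it is at most $C$ where $|\cos\theta|>r'$. By Lemma 2, the latter range contributes $O(1)$ to $\log|R|$.

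On the remaining range $v=\log|P|$. This is bounded above by (25). By (12), its negative part contributes at most $\int_0^\infty\min(1,Ce^{-y}/|\operatorname{Im}z|)\,dy$. Thus

$$|\operatorname{Im}z|/C\le|R(z)|\le C\quad\text{on }\mathcal R\setminus\mathbb R.\tag{27}$$

On $\mathcal R$ we also have $\log|\psi(z)|\asymp|\operatorname{Im}z|$ and $g(z,T_i)\le Cc|\operatorname{Im}z|$. Since $c(Nc^2+L)=o(k)$,

$$\log|E(z)|\asymp k|\operatorname{Im}z|\quad\text{on }\mathcal R.\tag{28}$$

Let $E_+$ equal $E$ above the real axis and $1/E$ below it. By reflection it is analytic across $(-b,b)$. Put $F=Q_+E_+$ and $\tilde F=\tilde Q_+E_+$. Then $F=G/R$ above the axis and $F=Q/E-2\pi iwR$ below it. By (23), (25), (27) and (28), Lemma 3 applies with $\epsilon=N^{-\alpha/3}$.

By Lemma 2 and Montel's theorem, every subsequence has a further subsequence along which $v\to v^\circ$ weakly in $L^1(d\theta)$ and $R,G,H$ converge locally uniformly to $R^\circ,G^\circ,H^\circ$. Formula (26) holds for $R^\circ$ and $v^\circ$, and $G^\circ$ is the Cauchy transform of a probability measure on $[-1,1]$. As $k\to\infty$, (28) shows that $Q/E\to0$ off the axis. Therefore

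$$H^\circ=G^\circ/R^\circ\ \text{ above the axis},\qquad H^\circ=-2\pi iwR^\circ\ \text{ below it}.$$

In particular $H^\circ\not\equiv0$. The function $R^\circ$ has the boundary values $R_-^\circ=-H^\circ/(2\pi iw)$ from below and, by symmetry, $R_+^\circ=\overline{R_-^\circ}$ from above. Since $r_1<1$ is arbitrary,

$$G^\circ(t+i0)=-2\pi i\,w(t)|R_+^\circ(t)|^2\qquad(|t|<1),$$

and the right side has only isolated zeros.

We identify $G^\circ$ by the usual argument for reflectionless Cauchy transforms (compare Remling, 2011). In the upper half-plane, $\arg G^\circ$ is a bounded harmonic function. Its boundary values are almost everywhere $-\pi$ on $(-\infty,-1)$, $-\pi/2$ on $(-1,1)$ and $0$ on $(1,\infty)$. Together with $G^\circ(z)\sim1/z$, this forces $G^\circ(z)=(z^2-1)^{-1/2}$. By Fatou's theorem,

$$v^\circ(t)=\log|R_+^\circ(t)|=-\tfrac12\log\big\{2\pi w(t)\sqrt{1-t^2}\big\}\quad\text{a.e.}$$

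The limit is thus the same along every subsequence. Since $v^\circ$ is even, (26) shows that $R^\circ$ is positive on the imaginary axis. Hence

$$R_+^\circ(0)=(2\pi w(0))^{-1/2},\qquad R^\circ(\infty)=\pi^{-1/2}\exp\Big\{-\frac1{2\pi}\int_0^\pi\log w(\cos\theta)\,d\theta\Big\}.$$

By (13), (24) and Lemma 3, uniformly on $[-r,r]$,

$$P=-\frac{\operatorname{Im}(H^\circ e^{-i\Omega})}{\pi w}+o(1)=2\operatorname{Re}(R_+^\circ e^{i\Omega})+o(1).$$

We conclude that, for every real sequence $t\to0$,

$$P(t)=\sqrt{\frac2{\pi w(0)}}\cos\Omega(t)+o(1),\qquad\ell=2^ke^{-A}\{R^\circ(\infty)+o(1)\}.\tag{29}$$

In particular $P(t)/\ell=C_w2^{-k}e^A\{\cos\Omega(t)+o(1)\}$, where $C_w$ is defined like $C_K$.

### V. Return to the kernel weights

We have $\hat\mu=\chi\mu$, where

$$\chi(t)=\Big(\frac{1-u(t)^2}{1-t^2}\Big)^a\,\frac{K_0(u(t))}{K_0(t)}\,\rho(t)\,\frac{K_0(t)}{K_1(t)}.$$

The first three factors tend to one in Lipschitz norm. For the first, this follows from $(1-u(t))/(1-t)=\int_0^1u'(t+y(1-t))dy$ and the analogous identity at $-1$. Given $0<\delta<1/2$, we can therefore choose $K_1$ so close to $K_0$ in $C^1$ that $|\chi-1|$ and the Lipschitz constant of $\chi$ are eventually at most $\delta$. The minimum property of monic orthogonal polynomials then gives $1-\delta\le\ell^2\|\pi_k\|^2\le1+\delta$.

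We now use the device of Korous (Szegő, 1975, Theorem 7.1.3). By orthogonality with respect to both measures,

$$\pi_k(t)-\frac{P_k(t)}\ell=\int\pi_k(s)\sum_{j<k}P_j(t)P_j(s)\Big(1-\frac{\chi(s)}{\chi(t)}\Big)d\mu(s).$$

The Christoffel–Darboux formula and the Cauchy–Schwarz inequality yield, with an absolute constant $C$,

$$|\pi_k(t)-P_k(t)/\ell|\le C\delta\,\ell^{-1}\{|P_k(t)|+|P_{k-1}(t)|\}.\tag{30}$$

Parts II–IV apply equally to the degrees $k-1$ and $k-2$. With one fixed $\delta$, the relations (25), (29) and (30) prove the first two claims of the Proposition. For $t\to0$, (29) bounds the upper limit of the braces in (30) uniformly in $\delta$. Moreover $C_w\to C_K$ as $\delta\to0$. This proves (11) for $\nu=0$.

Differentiating (5) gives $\Omega'(t)=-k(1+o(1))$ as $t\to0$. Hence the entire functions

$$z\mapsto2^ke^{-A}\pi_k(t+z/k)-C_K\cos(\Omega(t)-z)$$

tend to zero for real $z$. By the Bernstein–Walsh inequality they are locally bounded. By Vitali's theorem their derivatives at $0$ tend to zero, which proves (11) and the Proposition.

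The Proposition for the degrees $k$ and $k-1$, together with Bernstein's inequality, gives $|\pi_l^{(j)}(t_0)|\le Ck^j\|\pi_l\|$ for $l\in\{k-1,k\}$ and $j\le\nu$. Also $\|\pi_k\|\le\|t\pi_{k-1}\|\le\|\pi_{k-1}\|$ and $|\Delta|\le Ch$. Thus (3) becomes

$$\operatorname{bias}(\hat\gamma_\nu|\mathbb X)=-\frac{\Delta^{k-\nu}}{\nu!}\Big\{\gamma_k(x)\pi_k^{(\nu)}(t_0)+O\big(k^\nu2^{-k}e^A\,\Gamma\big)\Big\}.$$

Inserting (11) gives (6), with error bounds that do not involve $m$. The sequence of node sets was arbitrary, so the bounds are uniform over the event defined by (9) and (10), whose probability tends to one. On this event there are more than $k$ distinct nodes, so the minimizer of (1) is unique. ∎

## C Proof of the Corollary

Let $\pi_k^K$ be the monic orthogonal polynomial of degree $k$ for $K(t)dt$. The vector $\mathbf S^{-1}\mathbf c_p$ contains the coefficients of $t^k-\pi_k^K(t)$.

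For the linear basis, the equidistant nodes of Section 4 and fixed $k$, we have $\pi_k\to\pi_k^K$ as $N\to\infty$. Apply the Proposition to these nodes, with $\rho=1$ and with $N=N(k)$ increasing sufficiently fast. Then $A\to0$ and $\Omega(0)=k\pi/2$, so

$$e_{\nu+1}^T\mathbf S^{-1}\mathbf c_p=-\frac{C_Kk^\nu}{\nu!\,2^k}\Big\{\cos\frac{(k-\nu)\pi}2+o(1)\Big\}.\tag{31}$$

We return to the random design. As $ph\to0$, we have $\Delta^{k-\nu}=(h\phi(x))^{k-\nu}(1+o(1))$ and

$$\Omega(t_0)=\Omega(0)+o_P(1)=k\pi/2+\Theta+o_P(1).$$

Since $k-\nu$ is even, (6) and (31) give (7).

The vector $(A-k\log b,\Theta)$ is a sum of $n$ i.i.d. vectors. Each is bounded by $Cc$ and is non-zero with probability $o(1)$. For $b<|t|\le1$, both $\operatorname{arcosh}(|t|/b)$ and $\arccos(b/|t|)$ equal $\sqrt{2(|t|-b)}\,(1+O(c^2))$. Using $\rho=1+O(h)$ and $hNc^3\le hk\to0$, we obtain

$$EA=k\log b+N(\operatorname{artanh}c-c)+o(1)=\bar A+o(1),\qquad E\Theta=o(1),$$

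$$\operatorname{Var}A\sim\operatorname{Var}\Theta\sim N\int_0^{c^2/2}2y\,dy=s_n^2,\qquad\operatorname{Cov}(A,\Theta)=o(s_n^2).$$

If $s_n$ is bounded away from zero, Lindeberg's theorem gives $(A-\bar A,\Theta)/s_n\to(Z_1,Z_2)$ in distribution. For $p=O(N^{3/4})$ we have $\bar A=-p^3/(6N^2)+o(1)$. Together with (7), these facts prove statements 2 and 3.

Now let $s_n\to\infty$, and fix an integer $j\ne0$. Let $\Theta_1$ be one summand of $\Theta$ and $\Theta_1'$ an independent copy. Since $c\to0$,

$$|Ee^{ij\Theta_1}|^2=E\cos j(\Theta_1-\Theta_1')\le1-\tfrac12j^2\operatorname{Var}\Theta_1 .$$

Hence $|Ee^{ij\Theta}|\le\exp(-j^2\operatorname{Var}\Theta/4)\to0$, and $\Theta$ is asymptotically uniform modulo $2\pi$. By (7), $\log|D|=A+O_P(1)$, and each sign of $D$ has limiting probability $1/2$. This proves statement 4.

In statement 1, sufficiency follows from statement 2. Conversely, suppose that $k^3/N^2\ge\delta>0$ along a subsequence. There $\bar A\le-\delta/6$ and $s_n/|\bar A|\le3\sqrt N/k\to0$. So $|D|\le e^{-\delta/7}$ with probability tending to one, and $D$ does not converge to one. ∎
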